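# What Does a Robust Attention Sink Reveal? An Arithmetic Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust sink region of an attention head consists of the queries at which a designated token keeps attention at least $1-\varepsilon$ under all admissible key errors. It is known how the keys determine this region. We ask whether the region, at a single confidence level, determines the keys relative to the sink key. For arbitrary convex uncertainty sets it does not: one token can imitate the entire context. Our first main theorem gives rigidity for nondegenerate semialgebraic uncertainty. In particular, among contexts without repeated keys, any open piece of the boundary at any rational confidence level determines every relative key. Our second main theorem shows that with repeated keys the answer depends on the shape of the errors and on the arithmetic of $\varepsilon$. Under Euclidean errors of positive radius, every level identifies the keys. For exact keys or box-shaped errors, a level does so if and only if it is transcendental. In these two cases, the least key multiplicity permitting an ambiguity is exactly 3 at 90% confidence, 19 at 95%, and 33 at 99%. In the identifiable regimes, $Nd+1$ random boundary points almost surely determine $N$ keys in dimension $d$, and recovery from the boundary is stable on compact families.

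## 1 Introduction

Trained language models often direct most of a head's attention to one token, called an attention sink (Xiao et al., 2024). Anonymous (2026) recently gave a worst-case theory of this behavior. Its central object is the *robust sink region* $\mathcal S_\varepsilon$. That work shows that the region is convex, computes its distance from the origin by an entropy–distance duality, and proposes using it to audit attention heads.

Earlier identifiability results for attention assume access to real-valued outputs (Bhattamishra et al., 2026; Kim & Kim, 2026; Konda, 2026). A sink audit records much less. For each query it reports whether one worst-case attention weight clears one threshold. All competing tokens enter that bit through a single sum, and their number is not observed.

How much survives this compression matters in two ways. If different contexts can share a region, then matching a cache at 90% confidence need not match it at 99%. If they cannot, then the outcomes of the audit specify the key cache up to translation. This leads to our question:

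*Does the robust sink region at one confidence level determine the regions at the other levels, and the keys themselves?*

There are counterexamples. Place the sink key at the origin, take independent vectors $v_1,v_2$, and let $z_j=e^{\langle q,v_j\rangle}$. A competing key $iv_1+jv_2$ contributes $z_1^iz_2^j$ to the softmax denominator. The polynomials
$$z_1^2+2z_1z_2+z_2^2\qquad\text{and}\qquad 3z_1^3+3z_1^2z_2+2z_1z_2+z_2^2$$
describe contexts with four and nine competitors. Each is at most $1/9$ exactly when $z_1+z_2\le1/3$, so the two contexts have the same region at 90% confidence. The second context uses a key three times. We will see that no nondegenerate example at this level avoids such a triple repetition, in any dimension and at any context length.

Our method combines **functional transcendence** with elementary arithmetic. It gives the following results.

- **Collapse under general convex uncertainty.** Every robust sink region is also the region of a single competitor with an explicit uncertainty set (Section 3).
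- **Rigidity from one confidence level.** For semialgebraic uncertainty sets, one level determines all others unless an explicit arithmetic condition holds (Section 4).
- **An identifiability phase diagram.** For every semialgebraic norm and error radius, we determine exactly which sets of confidence levels identify the keys. We also bound the repetition needed for an ambiguity and prove finite-sample and stability results (Section 5).

## 2 Problem Formulation

This section recalls the model of Anonymous (2026) and sets up the inverse problem. Appendix A states the outside results used in the proofs.

**Assumption 2.1 (Fixed head with product uncertainty).** Keys and queries lie in $\mathbb R^d$ with $d\ge2$. Queries are rescaled so that the temperature is one. The sink key and the $N\ge1$ competing keys vary independently over nonempty compact convex sets $A,B_1,\dots,B_N$. The *configuration* is the unordered list $\mathcal D$ of relative-key sets $D_i=B_i-A$.

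Every finite list of nonempty compact convex sets is a configuration, as one sees by taking $A=\{0\}$. Write
$$h_i(q):=\max_{x\in D_i}\langle q,x\rangle,\qquad E(q):=\sum_{i=1}^Ne^{h_i(q)}.$$
The worst-case sink attention is $1/(1+E(q))$. For $\varepsilon\in(0,1/2)$, the robust sink region is therefore
$$\mathcal S_\varepsilon=\{q:E(q)\le\eta\},\qquad \eta:=\frac{\varepsilon}{1-\varepsilon}\in(0,1).\tag{1}$$
Primes mark the corresponding objects of a second configuration.

**Definition 2.2 (Directional threshold).** The *feasible cone* is the open convex cone $\Gamma:=\{u:h_i(u)<0\text{ for all }i\}$. For $u\in\Gamma$, let $r(u)>0$ be the unique solution of $E(r(u)u)=\eta$. Two configurations *agree locally at $\varepsilon$* if $r=r'$ on a nonempty open subset of $\Gamma\cap\Gamma'$.

Since $\mathcal S_\varepsilon=\{tu:u\in\Gamma,\ t\ge r(u)\}$, knowing the region is equivalent to knowing $\Gamma$ and $r$. Local agreement means that the two boundaries share an open piece.

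**Definition 2.3 (Tameness, nondegeneracy and multiplicity).** A configuration is *tame* if every $D_i$ is semialgebraic. It is *nondegenerate* if $\Gamma\ne\varnothing$ and there is no nonempty open subset of $\Gamma$ on which all the $h_i$ are constant multiples of $h_1$. Its *multiplicity* is the largest number of indices whose functions $h_i$ coincide on a nonempty open subset of $\Gamma$.

Points, boxes, polytopes, ellipsoids and their Minkowski sums are all semialgebraic. Our main special case is the following.

**Assumption 2.4 (Keys with a common error radius).** The key norm has a semialgebraic unit ball $\mathbb B$, and $\|\cdot\|_*$ is its dual. The nominal sink key $k_s$ and the nominal competing keys $k_i$ may each move by at most $\rho\ge0$. The *key list* $X$ is the multiset of vectors $x_i=k_i-k_s$, so that
$$D_i=x_i+2\rho\mathbb B,\qquad h_i(q)=\langle q,x_i\rangle+2\rho\|q\|_*.$$
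The errors are *round* if $\rho>0$ and $\|\cdot\|_*$ is not linear on any nonempty open set.

The multiplicity of a key list with $\Gamma\neq\varnothing$ is the largest number of times a key occurs. For $\rho>0$, errors in $\ell_p$ with rational $1<p<\infty$ are round, while errors in $\ell_1$ or $\ell_\infty$ are not.

*Remark 2.5 (Nondegeneracy is mild).* Suppose that $x_i\ne x_j$ and that all the support functions are proportional on an open subset of $\Gamma$. Then $h_i=ch_j$ there with $c\neq1$, which forces $2\rho\|q\|_*=\langle q,v\rangle$ on that set for some $v$. All the vectors $x_l+v$ then lie on one line through the origin. Hence a key list with $\Gamma\ne\varnothing$ is nondegenerate in each of these cases:

- its keys do not lie on an affine line;
- $\rho=0$ and it contains two linearly independent keys;
- the errors are round and it contains two different keys.

## 3 Collapse of a Context to One Competitor

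We begin with unrestricted convex uncertainty. Let $\Delta_N$ be the probability simplex and $H$ the Shannon entropy. The entropy–distance formula of Anonymous (2026, Corollary 4.3) suggests shrinking each mixture of competitors according to its entropy. Define
$$D^\circ:=\operatorname{conv}\bigcup_{\pi\in\Delta_N}\frac{\pi_1D_1+\dots+\pi_ND_N}{H(\pi)+\log(1/\eta)}.$$

**Proposition 3.1 (Collapse).** *For every $N'\ge1$, the configuration consisting of $N'$ copies of $\log(N'/\eta)\,D^\circ$ has the same region as $\mathcal D$ at tolerance $\varepsilon$. If $N\ge2$, $N'=1$ and $\Gamma\ne\varnothing$, the two regions differ at every other tolerance.*

*Remark 3.2.* In the full convex model, one region determines neither the context length nor any other region. The imitation works by building the entropy function into the shape of an uncertainty set. The next section shows how much changes when the sets must be described by polynomial inequalities. Appendix B contains the proof.

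## 4 Rigidity from a Single Confidence Level

We now turn to tame configurations, where the remaining obstruction is arithmetic. Write $\operatorname{rad}(b)$ for the product of the distinct primes dividing $b$.

**Definition 4.1 (Safe tolerance).** A tolerance $\varepsilon$ is *$M$-safe* if there are no integers $1\le c\le M$ and $k\ge0$ for which $c^k\eta$ is an algebraic integer.

A transcendental tolerance is $M$-safe for every $M$. If $\eta=a/b$ in lowest terms, then $\varepsilon$ is $M$-safe exactly when $M<\operatorname{rad}(b)$. Since $b\ge2$, **every rational tolerance is 1-safe**.

**Theorem 4.2 (One-level rigidity).** *Let $\mathcal D$ and $\mathcal D'$ be tame configurations of multiplicity at most $M$, with $\mathcal D$ nondegenerate. Let $\varepsilon$ be $M$-safe, and suppose that $r=r'$ on a nonempty open set $O\subset\Gamma\cap\Gamma'$. Then $N=N'$, and $O$ contains a ball on which the functions $h_1,\dots,h_N$ and $h_1',\dots,h_N'$ coincide up to order.*

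*If moreover $\mathcal S_\varepsilon=\mathcal S'_\varepsilon$, then $\mathcal S_\delta=\mathcal S'_\delta$ for every $\delta\in(0,1/2)$.*

**Corollary 4.3 (Distinct keys are identifiable).** *Under Assumption 2.4, let $X$ and $X'$ be key lists without repeated keys, with $X$ nondegenerate. If they agree locally at a rational or transcendental tolerance, then $X=X'$.*

*Remark 4.4.* The keys are arbitrary real vectors. They need not be generic, and $N$ is unknown and may far exceed $d$. The arithmetic enters only because tokens are counted in integers. Theorem 4.2 also covers unknown errors that differ from token to token. For example, if all the $D_i$ and $D_j'$ are points or full-dimensional ellipsoids, it determines the sets themselves, because their support functions are analytic on $\mathbb R^d\setminus\{0\}$. Both results are proved in Appendix C.

## 5 Identifiability Phase Diagram

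This section allows keys to repeat and shows that the arithmetic obstruction really occurs. Fix a norm and a radius as in Assumption 2.4. Two different nondegenerate key lists are *twins at $\varepsilon$* if they have the same region $\mathcal S_\varepsilon$. Let $\mu(\varepsilon)$ be the least $M$ for which there are twins that both have multiplicity at most $M$.

**Theorem 5.1 (Identifiability phase diagram).** *Under Assumptions 2.1 and 2.4:*

**(i) Round errors.** *If the errors are round, there are no twins at any tolerance. More precisely, suppose that a nondegenerate list $X$ with radius $\rho$ agrees locally at $\varepsilon$ with a list $X'$ with radius $\rho'\ge0$. If $\rho'=\rho$, or if neither list repeats a key, then $(X',\rho')=(X,\rho)$.*

**(ii) All other errors.** *Suppose that the errors are not round, which includes the case $\rho=0$. Let $\mathcal E\subset(0,1/2)$ be nonempty. There is a pair of lists that are twins at every $\varepsilon\in\mathcal E$ if and only if $\mathcal E$ is a finite set of algebraic numbers.*

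**(iii) Multiplicity threshold.** *If the errors are not round and $\eta=a/b$ in lowest terms, then*
$$\operatorname{rad}(b)\le\mu(\varepsilon)\le b.\tag{2}$$
*For $\rho=0$ we also have $\mu(\varepsilon)\le2\operatorname{rad}(b)-1$. For all errors that are not round,*
$$\mu(0.1)=3,\qquad\mu(0.05)=19,\qquad\mu(0.01)=33.\tag{3}$$

*Remark 5.2.* Robustness can make an audit more informative. Exact keys admit twins at every rational confidence level, yet requiring robustness to an arbitrarily small Euclidean error separates every such pair. Box-shaped errors, the natural model for coordinatewise quantization, admit twins at every radius. For these errors, checking finitely many further rational levels does not remove the ambiguity. The bounds in Eq. (2) coincide whenever $b$ is squarefree. See Appendix D for the proof.

We finally ask how much of the boundary must be observed. Fix $N$ and $\varepsilon$. For round errors, let $\mathcal X$ be the class of all lists with at most $N$ keys. Otherwise, assume that $\varepsilon$ is $M$-safe, and let $\mathcal X$ consist of the lists with at most $N$ keys and no key occurring more than $M$ times. For lists of equal length, let $\operatorname{dist}(X,X')$ be the minimum of $\max_i\|x_i-x_i'\|$ over their orderings.

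**Corollary 5.3 (Finite and stable identification).**

**(i) Finitely many exceptions.** *Only finitely many tolerances admit twins with at most $N$ keys each.*

**(ii) Finitely many measurements.** *Let $X\in\mathcal X$ be nondegenerate and let $L=Nd+1$. For almost every $(u_1,\dots,u_L)\in\Gamma_X^L$, the list $X$ is the only member of $\mathcal X$ whose worst-case sink attention equals $1-\varepsilon$ at all the queries $r_X(u_j)u_j$.*

**(iii) Stability.** *Let $\mathcal K\subset(\mathbb R^d)^N$ be a compact semialgebraic set of nondegenerate lists in $\mathcal X$. Let $K$ be a closed ball of positive radius contained in all their feasible cones. There are $C,\alpha>0$ such that*
$$\operatorname{dist}(X,X')\le C\max_{u\in K}|r_X(u)-r_{X'}(u)|^\alpha\qquad(X,X'\in\mathcal K).$$
*If the errors are round and no list in $\mathcal K$ repeats a key, one can take $\alpha=1$.*

*Remark 5.4.* Each threshold $r_X(u)$ can be approximated by bisection from pass/fail tests. The count in part (ii) exceeds the number of unknown coordinates by one. Appendix E proves the corollary.

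## 6 Conclusion and Discussion

### 6.1 Conclusion

What a robust sink region reveals depends on the uncertainty model. General convex sets can hide even the number of tokens. Round errors expose every relative key at every confidence level. For all other semialgebraic norm errors, and for exact keys, ambiguity occurs precisely at the algebraic levels, and at rational levels it requires repeated keys.

### 6.2 Discussion

**Consequences for audits.** At a rational confidence level, a nondegenerate context with distinct keys cannot be replaced by a shorter context with distinct keys and the same error radius without changing the sink region. Not even an open piece of the boundary can be preserved. Pass/fail tests at one threshold therefore carry, in principle, the whole key cache up to translation.

**Limitations and open questions.** We prove identifiability and give no efficient reconstruction algorithm. The stability constants are not explicit, and queries range over the ambient space rather than over those a model can produce. Two arithmetic questions remain for errors that are not round. We do not know whether $\mu(\varepsilon)=\operatorname{rad}(b)$ at every rational level. We also do not know whether twins without repeated keys exist when $\eta$ is an algebraic integer, the only case that Theorem 4.2 leaves for them.

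## A Transcendence and Tameness Preliminaries

**Ax's theorem** (Ax, 1971). Let $y_1,\dots,y_n$, with $n\ge1$, be analytic functions on an interval. If no nontrivial integer combination of them is constant, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1.$$

**Nash functions** (Bochnak et al., 1998). A Nash function is a real analytic semialgebraic function. The support function of a compact semialgebraic set is semialgebraic, and hence Nash on a dense open set. A Nash function of one variable $t$ is algebraic over $\mathbb C(t)$.

**Group rings.** A finitely generated additive group $\Lambda$ of real functions is free, say of rank $n$. Its group ring $\mathbb C[\Lambda]$ consists of the finite sums $\sum_\ell c_\ell z^\ell$, with $z^\ell z^{\ell'}=z^{\ell+\ell'}$. This is a Laurent polynomial ring in $n$ variables. It is a unique factorization domain, its units are the nonzero single terms, and its prime ideals of height one are principal.

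**Pringsheim's theorem** (Flajolet & Sedgewick, 2009, Theorem IV.6). A power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$.

**O-minimality** (Wilkie, 1996; van den Dries, 1998). Call a set *definable* if it is first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^n$ has dimension below $n$ exactly when its interior is empty, and it then has measure zero. Projections do not increase dimension. A definable family with base of dimension at most $p$ and fibers of dimension at most $p'$ has dimension at most $p+p'$.

**Łojasiewicz's inequality** (Bierstone & Milman, 1988, Theorem 6.4). Let $\Phi,\Psi$ be continuous subanalytic functions on a compact set, with $\Phi^{-1}(0)\subset\Psi^{-1}(0)$. Then $|\Psi|\le C|\Phi|^\alpha$ for some $C,\alpha>0$.

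## B Proof of Proposition 3.1

*Proof.* The set $D^\circ$ is the convex hull of a continuous image of $\Delta_N\times D_1\times\dots\times D_N$, so it is compact and convex. Its support function is
$$h^\circ(q)=\max_{\pi\in\Delta_N}\frac{\sum_i\pi_ih_i(q)}{H(\pi)+\log(1/\eta)}.$$
The Gibbs identity gives $\log E(q)=\max_\pi\{\sum_i\pi_ih_i(q)+H(\pi)\}$. Therefore
$$E(q)\le\eta\iff\sum_i\pi_ih_i(q)\le-H(\pi)-\log(1/\eta)\ \text{ for all }\pi\iff h^\circ(q)\le-1.$$
The new configuration has $E'(q)=N'(N'/\eta)^{h^\circ(q)}$, which is also at most $\eta$ exactly when $h^\circ(q)\le-1$.

Now let $N\ge2$ and $N'=1$, and choose $q$ with $E(q)=E'(q)=\eta$. Any other tolerance corresponds to the level $\eta^t$ for some positive $t\ne1$. We have $E'(tq)=\eta^t$, whereas
$$E(tq)=\sum_i\big(e^{h_i(q)}\big)^t\ne\Big(\sum_ie^{h_i(q)}\Big)^t=\eta^t.$$
The two thresholds in the direction $q$ thus differ. ∎

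## C Proofs of Theorem 4.2 and Corollary 4.3

The main step turns identities on the boundary of the sink region into divisibility statements.

**Lemma C.1 (Common factor).** *Let $\mathcal D$ be nondegenerate and let $U\subset\Gamma$ be an open ball. Let $\Lambda$ be a finitely generated group of Nash functions on $U$ that contains $h_1,\dots,h_N$. Let $u_0\in U$ be a point at which no nonzero element of $\Lambda$ vanishes. Then there is a nonzero nonunit $P\in\mathbb C[\Lambda]$ with the following property. Whenever finitely many affine functions $a_\ell$, indexed by $\ell\in\Lambda$, satisfy*
$$\sum_\ell a_\ell(u)\,e^{r(u)\ell(u)}=0\quad\text{for all }u\in U,\tag{4}$$
*the element $P$ divides $\sum_\ell a_\ell(u_0)z^\ell$.*

Almost every $u_0\in U$ qualifies, because $\Lambda$ is countable and a nonzero analytic function on $U$ vanishes only on a null set.

*Proof.* By nondegeneracy, some ratio $h_{i}/h_1$ is nonconstant on $U$. Choose $u_1\in U$ where its value differs from its value at $u_0$. Restrict all functions to the line $u(t)=u_0+t(u_1-u_0)$, where $t$ runs over an open interval $J\supset[0,1]$ with $u(J)\subset U$. On $J$ we have
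$$\sum_{i=1}^Ne^{rh_i}=\eta.\tag{5}$$
The derivative of the left side in $r$ is negative, so $r$ is analytic by the implicit function theorem. We work in the fraction field of the complex-valued analytic functions on $J$.

**Step 1: $r\ell$ is nonconstant on $J$ for every nonzero $\ell\in\Lambda$.** Suppose that $r\ell=c$ is constant. Then $c=r(u_0)\ell(u_0)\ne0$, so $r=c/\ell$. Thus all the functions $rh_i$ are algebraic over $\mathbb C(t)$. By the choice of $u_1$, they are not all constant.

Their classes modulo constants therefore generate a free abelian group of rank $k\ge1$. Choose integer combinations $w_1,\dots,w_k$ of the $rh_i$ that represent a basis. Write $rh_i=c_i+\sum_jm_{ij}w_j$ with $c_i\in\mathbb R$ and $m_{ij}\in\mathbb Z$. Eq. (5) becomes
$$\sum_ie^{c_i}\prod_j(e^{w_j})^{m_{ij}}=\eta.$$
Some exponent vector is nonzero, and the positive coefficients $e^{c_i}$ cannot cancel. This is therefore a nontrivial algebraic relation among the $e^{w_j}$. The $w_j$ are algebraic over $\mathbb C(t)$, so
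$$\operatorname{trdeg}_{\mathbb C}\mathbb C(w,e^w)\le1+(k-1)=k.$$
This contradicts Ax's theorem.

**Step 2: The relations form a principal ideal.** Let $\ell_1,\dots,\ell_n$ be a basis of $\Lambda$. Put $y_j=r\ell_j$ and $\mathbb F=\mathbb C(e^{y_1},\dots,e^{y_n})$. By Step 1, Ax's theorem applies to the $y_j$. They are algebraic over $\mathbb C(t,r)$, so
$$\operatorname{trdeg}_{\mathbb C}\mathbb F(t,r)\ge n+1.$$
Let $I$ be the kernel of the homomorphism $\mathbb C[\Lambda]\to\mathbb F$ given by $z^\ell\mapsto e^{r\ell}$. It is prime. By Eq. (5), it contains the nonzero element $\sum_iz^{h_i}-\eta$, so $\operatorname{trdeg}_{\mathbb C}\mathbb F\le n-1$.

Together, the two inequalities show that $\operatorname{trdeg}_{\mathbb C}\mathbb F=n-1$ and that $t$ is transcendental over $\mathbb F$. Hence $I$ has height one, and $I=(P)$ for a nonzero nonunit $P$.

**Step 3: Divisibility.** Write $a_\ell(u(t))=a_\ell(u_0)+tb_\ell$. On $J$, Eq. (4) reads
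$$\sum_\ell a_\ell(u_0)e^{r\ell}+t\sum_\ell b_\ell e^{r\ell}=0.$$
Both sums lie in $\mathbb F$ and $t\notin\mathbb F$, so both vanish. Thus $\sum_\ell a_\ell(u_0)z^\ell\in(P)$. ∎

*Proof of Theorem 4.2.* Choose a ball $U\subset O$ on which all the $h_i$ and $h_j'$ are Nash, and let $\Lambda$ be the group they generate. Set
$$f:=\sum_{i=1}^Nz^{h_i},\qquad g:=\sum_{j=1}^{N'}z^{h_j'}.$$
Both have coefficients in $\{0,\dots,M\}$. Take $u_0$ and $P$ as in Lemma C.1. Since $r=r'$ on $U$, the element $P$ divides both $f-\eta$ and $g-\eta$. We claim that $f=g$.

Suppose that $f\ne g$. The homomorphism $\ell\mapsto-\ell(u_0)$ is injective on $\Lambda$ and positive on every $h_i$ and $h_j'$. Approximate its values on a basis by rationals and clear denominators. This gives a homomorphism $\nu:\Lambda\to\mathbb Z$ that is positive on every $h_i$ and $h_j'$ and injective on the union of the supports of $f$, $g$ and $P$.

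Apply the ring homomorphism $z^\ell\mapsto x^{\nu(\ell)}$. It sends $f$ and $g$ to different polynomials $F,G\in\mathbb Z[x]$ with coefficients in $\{0,\dots,M\}$. It sends $P$ to a Laurent polynomial with at least two terms, which has a root $\theta\in\mathbb C\setminus\{0\}$. Therefore
$$F(\theta)=G(\theta)=\eta.$$
The leading coefficient of $F-G$ is $\pm c$ for some integer $1\le c\le M$. Since $\theta$ is a root of $F-G$, the number $c\theta$ is an algebraic integer. So is $c^{\deg F}F(\theta)=c^{\deg F}\eta$, which contradicts $M$-safety. Hence $f=g$, and the first assertion follows.

If $\mathcal S_\varepsilon=\mathcal S'_\varepsilon$, then $\Gamma=\Gamma'$, and the first assertion applies to every nonempty open $O\subset\Gamma$. Thus $E=E'$ on a dense subset of $\Gamma$, and by continuity on all of $\Gamma$. Every region $\mathcal S_\delta$ or $\mathcal S'_\delta$ lies in $\Gamma$, so the regions agree. ∎

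*Proof of Corollary 4.3.* Apply Theorem 4.2 with $M=1$. If $h_i=h_j'$ on a ball, then $\langle q,x_i-x_j'\rangle=0$ there, so $x_i=x_j'$. ∎

The same argument shows that a nondegenerate key list equals any list with which it agrees locally at an $M$-safe tolerance, provided both have multiplicity at most $M$.

## D Proof of Theorem 5.1

*Proof.* Step 1 proves part (i), and Step 2 proves the necessary conditions in parts (ii) and (iii). The remaining steps construct twins.

**Step 1: Round errors.** We use an elementary observation.

(∗) *Let $R$ be an integral domain containing $\mathbb C$, let $f_0\in R$, and let $j\ge1$. A nonunit $P\in R[T^{\pm1}]$ that divides $T^jf_0-\eta$ divides no nonzero element of $R$.*

Indeed, comparing highest and lowest powers of $T$ shows that a divisor of a nonzero element of $R$ has the form $T^ip$ with $p\in R$. If it also divides $T^jf_0-\eta$, then $p$ divides the coefficient $\eta$, so it is a unit.

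Choose a ball $U$ on which $r=r'$ and $\|\cdot\|_*$ is Nash. Regard the keys of $X$ and $X'$ as linear functions on $U$, and let $\Lambda_0$ be the group they generate. Let $\Lambda$ be generated by $\Lambda_0$, $2\rho\|\cdot\|_*$ and $2\rho'\|\cdot\|_*$. By roundness, no nonzero multiple of $\|\cdot\|_*$ lies in $\Lambda_0$. Put $f_0=\sum_iz^{x_i}$ and $g_0=\sum_iz^{x_i'}$. Lemma C.1 gives a nonunit $P$ that divides both
$$z^{2\rho\|\cdot\|_*}f_0-\eta\qquad\text{and}\qquad z^{2\rho'\|\cdot\|_*}g_0-\eta.\tag{6}$$

Suppose first that $\rho'/\rho$ is zero or irrational. Let $R$ be the group ring of $\Lambda_0+2\rho'\|\cdot\|_*\mathbb Z$, and let $T=z^{2\rho\|\cdot\|_*}$. Then $\mathbb C[\Lambda]=R[T^{\pm1}]$. The second element in Eq. (6) is a nonzero element of $R$, which contradicts (∗).

Hence $\rho=j\rho_0$ and $\rho'=j'\rho_0$ for some $\rho_0>0$ and coprime positive integers $j,j'$. Now take $R=\mathbb C[\Lambda_0]$ and $T=z^{2\rho_0\|\cdot\|_*}$, so that again $\mathbb C[\Lambda]=R[T^{\pm1}]$. Modulo $P$,
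$$(f_0/\eta)^{j'}\equiv T^{-jj'}\equiv(g_0/\eta)^{j}.$$
By (∗), the equality $(f_0/\eta)^{j'}=(g_0/\eta)^j$ holds in $R$.

If $\rho'=\rho$, then $j=j'=1$, so $f_0=g_0$ and $X=X'$. If neither list repeats a key, order $\Lambda_0$ by the value at $u_0$ and compare leading coefficients. This gives $\eta^{-j'}=\eta^{-j}$. Therefore $j=j'$ and $\rho=\rho'$, and the previous case applies.

**Step 2: Necessary conditions for twins.** By the last paragraph of Appendix C, twins of multiplicity at most $M$ cannot exist at an $M$-safe tolerance. Thus twins require an algebraic tolerance, and $\mu(\varepsilon)\ge\operatorname{rad}(b)$.

Suppose that two lists are twins at infinitely many tolerances. Choose $u\in\Gamma$ such that $\langle u,\cdot\rangle$ separates all the different keys of the two lists. The function
$$t\longmapsto\sum_ie^{th_i(u)}-\sum_je^{th_j'(u)}$$
vanishes at the threshold belonging to each of these tolerances, and the thresholds are all different. A real exponential sum with infinitely many real zeros has zero coefficients once equal exponents are collected. Hence the lists are equal, a contradiction.

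**Step 3: From polynomials to key lists.** Let $2\le n\le d$ and $\sigma:=z_1+\dots+z_n$. Call $f\in\mathbb Z[z_1,\dots,z_n]$ *$(\theta,\eta)$-flat* if its coefficients are nonnegative, its constant term is zero, and $f=\eta$ on the hyperplane $\sigma=\theta$, where $\theta>0$. Evaluating at the points $\theta e_j$ shows that $f$ contains a pure power of each variable and that $\theta<1$.

Choose linearly independent vectors $v_1,\dots,v_n$. Let the list $X_f$ contain the key $\sum_j\alpha_jv_j$ as many times as the coefficient of $z^\alpha$ in $f$. For $\rho=0$, this list has $E(q)=f(z(q))$, where $z_j(q)=e^{\langle q,v_j\rangle}$. The polynomial $f$ is strictly increasing along each ray of the positive orthant. Consequently,
$$\mathcal S_\varepsilon=\{q:\sigma(z(q))\le\theta\}.\tag{7}$$
The list is nondegenerate by Remark 2.5. Two different $(\theta,\eta)$-flat polynomials therefore give twins for $\rho=0$, and their coefficients are the key multiplicities.

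Now suppose that $\rho>0$, that the errors are not round, and that $n=d$. For some $v$ we have $\|q\|_*=\langle q,v\rangle$ on a nonempty open set. Convexity gives $\|q\|_*\ge\langle q,v\rangle$ everywhere. The set $\Omega$ where equality holds is thus a convex cone with nonempty interior.

Choose a basis of $\mathbb R^d$ inside $\Omega$, and let $v_1,\dots,v_d$ be the negative of its dual basis. Then $\{q:z_j(q)\le1\text{ for all }j\}\subset\Omega$. Since $\theta<1$, the set in Eq. (7) lies in $\Omega$. The translated list $X_f-2\rho v$, with radius $\rho$, has
$$E(q)=e^{2\rho(\|q\|_*-\langle q,v\rangle)}f(z(q))\ge f(z(q)),$$
with equality on $\Omega$. Its region is therefore again given by Eq. (7). Its feasible cone lies in $\Omega$, where its support functions are those of the exact list $X_f$, so it is nondegenerate.

The choices of $v$ and the $v_j$ do not depend on $f$, $\theta$ or $\eta$. It remains to construct flat polynomials.

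**Step 4: Finite sets of algebraic levels.** Let $\eta_1,\dots,\eta_p\in(0,1)$ be algebraic. Choose a polynomial $m\in\mathbb Z[x]$ that vanishes at all of them and satisfies $m(0)\ne0$. Let $k$ be its degree and $\eta^*$ its largest positive root.

The function $m(x/(1-x))$ has at most $k$ zeros in the unit disc, counted with multiplicity. Choose $x_0\in(0,1)$ such that $x_0/(1-x_0)>\eta^*$ and none of these zeros has modulus $x_0$. Put
$$F(x):=x+x^2+\dots+x^l,\qquad Q:=m\circ F.$$
Take $l\ge k$ large. Then $F(x_0)>\eta^*$, so all positive roots of $Q$ are smaller than $x_0$. By Rouché's theorem, $Q$ has at most $k$ roots in $|x|<x_0$, counted with multiplicity. Also $Q(0)\ne0$.

We claim that the convex cone generated by $\pm x,\dots,\pm x^l$ and by all $x^i$ with $i>l$ is the whole space $\mathbb R[x]/(Q)$. Otherwise, some nonzero linear functional $\varphi$ is nonnegative on this cone. The sequence $a_i:=\varphi(x^{i+1})$, $i\ge0$, is then nonnegative and begins with $l$ zeros. It is not identically zero, because $x$ is invertible modulo $Q$.

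This sequence satisfies the linear recurrence with characteristic polynomial $Q$. Hence $a_i=\sum_\zeta p_\zeta(i)\zeta^i$, where $\zeta$ runs over the roots of $Q$ and $\deg p_\zeta$ is less than the multiplicity of $\zeta$. The poles of $\sum_ia_iy^i$ are the points $1/\zeta$ with $p_\zeta\ne0$. By Pringsheim's theorem, the largest modulus among these $\zeta$ is attained by a positive root. All of them therefore lie in $|x|<x_0$. The sequence thus satisfies a monic recurrence of order at most $k$. Its first $k$ terms vanish, so it is identically zero. This contradiction proves the claim.

Applying the claim to $-x^{l+1}$ gives a polynomial
$$Z(x)=x^{l+1}+\sum_{i\ge1}c_ix^i\equiv0\pmod Q,\qquad c_i\ge0\ \text{ for }i>l.$$
Once the degree is bounded, these conditions form a finite system of linear equations and inequalities with rational coefficients. We may therefore take the $c_i$ rational. For small rational $\delta>0$, the polynomial $G:=F+\delta Z$ has nonnegative rational coefficients and no constant term, and it differs from $F$.

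Let $\theta_j>0$ solve $F(\theta_j)=\eta_j$. Then $Q(\theta_j)=0$, so $G(\theta_j)=\eta_j$ as well. Let $c$ be a common denominator of the coefficients of $G$, and take $n=d$. The polynomials $F(c\sigma)$ and $G(c\sigma)$ are different, and both are $(\theta_j/c,\eta_j)$-flat for every $j$. Together with Steps 2 and 3, this proves part (ii).

**Step 5: Rational levels.** Let $c$ be a positive integer, and suppose that $f$ is $(1/c,\eta)$-flat with coefficients at most $M$. Choose a monomial $w$ of largest total degree that occurs in $f$. Then
$$g:=f-w+c\,w\sigma\tag{8}$$
is a different $(1/c,\eta)$-flat polynomial. Its coefficients are at most $\max\{M,c\}$, because the monomials of $w\sigma$ do not occur in $f$. With $n=d$, this gives the following bounds.

| $\eta$ | $f$ | $c$ | Upper bound on $\mu$ |
|---|---|---|---|
| $a/b$ | $a\sigma$ | $b$ | $b$ |
| $1/9$ | $\sigma^2$ | $3$ | $3$ |
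| $1/19$ | $\sigma$ | $19$ | $19$ |
| $1/99$ | $11\sigma^2$ | $33$ | $33$ |

Combined with Step 2, these prove Eqs. (2) and (3).

Finally, let $\rho=0$, $n=2$ and $c=\operatorname{rad}(b)$. For $i,j\ge0$, let $W_{ij}\in[0,1)$ be the fractional part of $\eta\,c^{i+j}\binom{i+j}{i}$. Set $W_{ij}=0$ if an index is negative. Since $b$ divides a power of $c$, the sum $W=\sum W_{ij}z_1^iz_2^j$ is a polynomial. Define
$$f:=\eta-(1-c\sigma)W.$$
Its constant term is $\eta-W_{00}=0$. Its other coefficients are
$$c\,(W_{i-1,j}+W_{i,j-1})-W_{ij}.$$
These are integers by Pascal's rule, and they lie in $(-1,2c)$. So $f$ is $(1/c,\eta)$-flat with coefficients in $\{0,\dots,2c-1\}$. Eq. (8) now gives $\mu(\varepsilon)\le2c-1$, which completes part (iii). ∎

## E Proof of Corollary 5.3

*Proof.* By Theorems 4.2 and 5.1(i), a nondegenerate member of $\mathcal X$ agrees locally at $\varepsilon$ with no other member of $\mathcal X$.

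**Part (i).** For lists of bounded length, being different, being nondegenerate and having the same region are all definable conditions. The set of tolerances that admit twins with at most $N$ keys is therefore definable. It contains only algebraic numbers by Theorem 5.1, so it contains no interval. By o-minimality, it is finite.

**Part (ii).** For $X'\in\mathcal X$ different from $X$, let
$$Y_{X'}:=\{u\in\Gamma_X:E_{X'}(r_X(u)u)=\eta\}.$$
Every $u\in Y_{X'}$ lies in $\Gamma_{X'}$ and satisfies $r_{X'}(u)=r_X(u)$. Hence $Y_{X'}$ has empty interior, and its dimension is at most $d-1$.

Fix the length $N'\le N$ of $X'$. The definable set of tuples $(X',u_1,\dots,u_L)$ with $X'\in\mathcal X$ different from $X$ and all $u_j\in Y_{X'}$ has dimension at most
$$Nd+L(d-1)=Ld-1.$$
Its projection to $(\mathbb R^d)^L$ has measure zero. Taking the union over $N'$ proves the claim.

**Part (iii).** Put $\Phi(X,X'):=\max_{u\in K}|r_X(u)-r_{X'}(u)|$. The function $r_X(u)$ is continuous and bounded on $\mathcal K\times K$. Its graph is defined by semialgebraic conditions and the exponential restricted to a compact interval. Thus $\Phi$ is continuous and subanalytic, as is $\operatorname{dist}$. Since $\Phi=0$ implies $\operatorname{dist}=0$, Łojasiewicz's inequality gives the bound.

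Now suppose that the errors are round, that no key is repeated, and that the bound fails for $\alpha=1$. There are then pairs with $\Phi(X_n,X_n')/\operatorname{dist}(X_n,X_n')\to0$. In particular, $\Phi(X_n,X_n')\to0$. Pass to a subsequence and reorder the keys of $X_n'$. We may then assume that both sequences converge to the same $X\in\mathcal K$, and that the normalized differences $(X_n'-X_n)/\max_i\|x_{n,i}'-x_{n,i}\|$ converge to some $w=(w_1,\dots,w_N)\ne0$.

The threshold $r_X(u)$ is continuously differentiable in $X$. Its derivative in the direction $w$ therefore vanishes for every $u\in K$. Differentiating Eq. (5) and removing a positive factor gives
$$\sum_i\langle u,w_i\rangle\,e^{r_X(u)\langle u,x_i\rangle}=0\qquad(u\in K).$$
Apply Lemma C.1 on a ball in $K$ where the dual norm is Nash. Use the group $\Lambda_0\oplus2\rho\|\cdot\|_*\mathbb Z$, where $\Lambda_0$ is generated by the $x_i$. For almost every $u_0$ in this ball, we obtain a nonunit that divides both
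$$z^{2\rho\|\cdot\|_*}\sum_iz^{x_i}-\eta\qquad\text{and}\qquad\sum_i\langle u_0,w_i\rangle z^{x_i}.$$
By (∗), the second element is zero. The keys are distinct, so $\langle u_0,w_i\rangle=0$ for every $i$ and almost every $u_0$. Hence $w=0$, a contradiction. ∎

## F Related Work

**Robust sinks.** The model, the robust sink region and Eq. (1) are due to Anonymous (2026), who studies how the keys determine the region. Proposition 3.1 applies the Gibbs identity behind that paper's duality to the whole region. We know of no earlier treatment of the inverse problem.

**Identifiability and extraction.** Bhattamishra et al. (2026) and Kim & Kim (2026) recover attention parameters from value queries. Konda (2026) identifies deep attention from its input–output function. Multivariate Prony methods recover an exponential sum from its values on a grid (Kunis et al., 2015). Our data consist of one level set, and the exponents may be nonlinear support functions. Carlini et al. (2025) extract ReLU networks from hard labels by locating bends in a piecewise linear boundary, a feature that sink boundaries need not have. The dimension count in Corollary 5.3(ii) follows the idea of Sontag (2002).

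**Zeros of exponential sums.** Engel (2020) and Kolountzakis & Spyridakis (2024) prove identity theorems for exponential sums on prescribed sets with rational or suitable meromorphic parametrizations. Step 1 of Lemma C.1 is a statement of the same kind. A sink boundary, however, depends on the unknown keys, and a nonzero exponential sum does vanish on it. Using Ax's theorem to control positive-dimensional intersections of exponential-sum equations is an established technique (Zilber, 2002), and we do not claim the case of Lemma C.1 with linear exponents as new. Yao (2026) treats isolated common zeros in one variable. Our contributions are the rigidity theorem for semialgebraic support functions, the classification of ambiguous levels and error shapes, and the multiplicity thresholds.

**Polynomials constant on a hyperplane.** Polynomials with nonnegative real coefficients that are constant on a hyperplane are studied in CR geometry (D'Angelo et al., 2006). Eq. (8) is a rescaled form of the Whitney operation from that literature. The constructions in Appendix D must in addition keep the coefficients integral, bound them, or work at several prescribed algebraic levels at once.
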